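# Repeated Metric Hypothesis Transfer on a Single Domain: A Logarithmic Lower Bound, and Random Weights That Avoid It

Claude

*Autonomous unpublished manuscript*

## Abstract

We study metric hypothesis transfer learning when each learned metric becomes the source of the next transfer. For a convex $k$-lipschitz loss, Perrot & Habrard (2015) showed that one transfer, with $n$ examples and regularization weight $\lambda$, is on average worse than its source by at most $8k^2/(\lambda n)$. We prove that after $N$ transfers on fresh samples from a single distribution, the worst case is $\Theta(k^2\ln N/(\lambda n))$, for every $n\ge2$ and all large $N$. The lower bound starts from an optimal source and uses a purpose-built loss, in dimension polynomial in $n$ and $N$. We then show that if each weight is divided by an independent exponential variable, the bound $8k^2/(\lambda n)$ holds in expectation for every $N$, every dimension and every convex $k$-lipschitz loss. If the distribution may change between transfers, the logarithm returns for both kinds of weights, even when the risk function stays the same.

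## 1. Introduction

Nearest neighbour classifiers and clustering methods depend on the distance they are given. Supervised metric learning fits a squared distance $(\mathbf x-\mathbf x')^T\mathbf M(\mathbf x-\mathbf x')$, with $\mathbf M$ positive semi-definite (PSD), to labelled examples. When these are scarce, one can penalize the deviation of $\mathbf M$ from a source metric $\mathbf M_{\mathcal S}$. Perrot & Habrard (2015) call this *metric hypothesis transfer learning*. Their on average bound says that it is safe: the expected risk of the learned metric exceeds the risk of the source by at most $8k^2/(\lambda n)$.

One of their motivations is that data may arrive incrementally, with earlier examples no longer available. In that case the transfer is repeated, and each output serves as the next source. We ask how far the safety guarantee extends along such a *chain*. The most favourable case is that of a single domain, where all samples have the same distribution. A chain with access to the true risk would then never get worse, and sampling noise, the only source of harm, has the same law at every round.

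Our first result is that the guarantee still deteriorates. A standard argument bounds the harm after $N$ transfers by $\mathcal O(k^2\ln N/(\lambda n))$, and we construct a high-dimensional convex lipschitz loss and a single distribution that attain this order. Since the distribution cannot depend on time, the construction makes the metric itself keep track of time.

This mechanism uses the fact that all examples have exactly the same weight. Our second result is that, on a single domain, a simple randomization removes the logarithm. If the weight of each transfer is $\lambda$ divided by a standard exponential variable, the original bound $8k^2/(\lambda n)$ holds in expectation at every point of the chain. This applies in particular to the usual hinge loss on pairs. On a set of metrics of diameter $D$, it yields a schedule that does not depend on $N$ and whose last metric has expected excess risk $\mathcal O(kD/\sqrt{nN}+kD/N)$. Finally, we show that a common risk function cannot replace the assumption of a common distribution.

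Section 2 sets the notation and Section 3 reviews earlier work. The results are in Section 4, and Section 5 concludes. One technical lemma is proved in the supplementary material.

## 2. Notations and Definitions

Examples are pairs $\mathbf z=(\mathbf x,y)$ with $\mathbf x\in\mathbb R^d$. Matrices carry the Frobenius norm and inner product. We write $[a]_+=\max(a,0)$ and $[K]=\{1,\dots,K\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

All losses $l(\mathbf M,\mathbf z,\mathbf z')$ are convex and $k$-lipschitz in $\mathbf M$, and integrable in the examples. For a distribution $\mathcal D$ and a sample $T$ of size $n\ge2$, the true and empirical risks are
$$L(\mathbf M)=\mathbb E_{\mathbf z,\mathbf z'\sim\mathcal D}\,l(\mathbf M,\mathbf z,\mathbf z'),\qquad L_T(\mathbf M)=\frac1{n(n-1)}\sum_{i\ne j}l(\mathbf M,\mathbf z_i,\mathbf z_j).$$
The set of admissible metrics $\mathcal C$ is a closed convex subset of the PSD cone containing $\mathbf M_{\mathcal S}$. In our lower bounds it is the whole cone.

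**Definition 1** (Chain of transfers). *Given samples $T_1,T_2,\dots$ and steps $u_1,u_2,\dots\ge0$, let $\mathbf M_0=\mathbf M_{\mathcal S}$ and*
$$\mathbf M_t=\arg\min_{\mathbf M\in\mathcal C}\ u_tL_{T_t}(\mathbf M)+\lambda\|\mathbf M-\mathbf M_{t-1}\|^2.\tag{1}$$
*The chain is* fixed *if all $u_t=1$. It is* randomized *if the $u_t$ are independent exponential variables of mean $1$, independent of the data.*

Round $t$ is thus a transfer with weight $\lambda/u_t$. Perrot & Habrard display their problem with an unsquared norm, but their proofs use the square, as we do. They also average over all $n^2$ pairs. For losses that depend on $\mathbf M$ through distances this only rescales $\lambda$ by $n/(n-1)$, and for the loss of Th. 2 it changes nothing.

**Definition 2** (Single and equivalent domains). *The samples $T_t\sim\mathcal D_t^n$ are independent. We speak of a* single domain *if all the $\mathcal D_t$ are equal, and of* equivalent domains *if they have the same risk function $L$.*

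## 3. Related Work

### 3.1. Biased Regularization

Regularization towards a prior metric is used in ITML (Davis et al., 2007). Jin et al. (2009) adapted the stability framework of Bousquet & Elisseeff (2002) to metric learning, and Kuzborskij & Orabona (2013) studied hypothesis transfer for least squares. The generalization results in this line, like those of Perrot & Habrard (2015), concern one regularized problem.

### 3.2. Upper Bounds for Last Iterates

Problem (1) is a pairwise version of the minibatch proximal method, whose *averaged* iterate was analysed through stability by Wang et al. (2017). For the *last* iterate of stochastic gradient methods, Shamir & Zhang (2013) gave an argument that loses a logarithm. Our Th. 1 combines these two arguments and serves only as a benchmark. Vaidyan et al. (2026) give last-iterate bounds for stochastic proximal methods. The preprint arXiv:2612.11644 studies optimal rates for constant steps, with arguments that involve the dimension. In our Th. 2 the dimension grows with $N$.

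For gradient methods, schedules that depend on the horizon remove the logarithm (Jain et al., 2019). Exponentially distributed steps were used in non-convex optimization by Zhang & Cutkosky (2024), and identity (8) below is the same integration by parts. The comparison between the last iterate and the average in (7) is, to our knowledge, new.

### 3.3. Lower Bounds for Last Iterates

The logarithm is necessary for the explicit subgradient method with standard steps (Harvey et al., 2019; Zamani & Glineur, 2025). Moreover, no deterministic schedule attains the rate $1/\sqrt N$ without knowing the horizon (Kornowski & Shamir, 2026). These examples are noiseless. They do not apply to (1), which never increases the risk in the absence of noise.

In dimension one with constant steps, Beretta et al. (2026a) show that time-dependent or state-dependent noise can cause a logarithm, while additive i.i.d. noise cannot. Our Th. 4 follows the idea of time-dependent noise. Beretta et al. (2026b) obtain a logarithm with i.i.d. noise, for decreasing steps on the real line. In our Th. 2 the steps are implicit and constant, the noise is bounded, additive and i.i.d., and the sample size is arbitrary.

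## 4. Contribution

We first bound the harm of a fixed chain, then prove that this bound is tight on a single domain. The third part treats random weights, and the fourth treats changing domains. Throughout,
$$\epsilon=\frac{4k^2}{\lambda n},\qquad f_t=\mathbb E\,L(\mathbf M_t),\qquad \hat f_t=\mathbb E\,L_{T_t}(\mathbf M_t).$$

### 4.1. On average analysis of a chain

**Lemma 1** (One transfer). *For every $\mathbf U\in\mathcal C$,*
$$\begin{aligned}u_t\big(L_{T_t}(\mathbf M_t)-L_{T_t}(\mathbf U)\big)&\le2\lambda\langle\mathbf M_t-\mathbf M_{t-1},\mathbf U-\mathbf M_t\rangle\\&=\lambda\big(\|\mathbf U-\mathbf M_{t-1}\|^2-\|\mathbf U-\mathbf M_t\|^2-\|\mathbf M_t-\mathbf M_{t-1}\|^2\big).\end{aligned}\tag{2}$$
*In particular $\|\mathbf M_t-\mathbf M_{t-1}\|\le u_tk/(2\lambda)$. On equivalent domains, both the fixed and the randomized chain satisfy $f_t\le\hat f_t+\epsilon$.*

*Proof.* Inequality (2) is the optimality condition of (1). Taking $\mathbf U=\mathbf M_{t-1}$ bounds the displacement.

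The last claim is the replace-two argument of Perrot & Habrard. Condition on $\mathbf M_{t-1}$ and $u_t$. Replacing one example changes $L_{T_t}$ by a $(4k/n)$-lipschitz function. The objective is $2\lambda$-strongly convex, so its minimizer moves by at most $2u_tk/(\lambda n)$. Replacing both $\mathbf z_i$ and $\mathbf z_j$ by independent copies therefore changes the loss on $(\mathbf z_i,\mathbf z_j)$ by at most $u_t\epsilon$. The new minimizer has the same law as $\mathbf M_t$ and is independent of this pair. Taking expectations, with $\mathbb Eu_t=1$, gives the claim. □

**Theorem 1** (Upper bound for a fixed weight). *On equivalent domains, the fixed chain satisfies*
$$\mathbb E\,L(\mathbf M_N)\le L(\mathbf M_{\mathcal S})+\frac{4k^2}{\lambda n}(1+\ln N).$$

*Proof.* Let $\bar f_m$ be the mean of $f_{N-m+1},\dots,f_N$. Sum (2) over the last $m$ rounds with $\mathbf U=\mathbf M_{N-m}$, which is independent of their samples. With Lemma 1 this gives $\bar f_m\le f_{N-m}+\epsilon$. Since $(m+1)\bar f_{m+1}=m\bar f_m+f_{N-m}$, we obtain $\bar f_m\le\bar f_{m+1}+\epsilon/(m+1)$. Chaining these inequalities from $\bar f_1=f_N$ to $\bar f_N\le f_0+\epsilon$ proves the theorem. □

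### 4.2. Lower bound on a single domain

In our construction each example adds the same vector $\psi$ to its own block of coordinates. The next lemma prescribes what then happens to this block. At rescaled time $\tau$, a block of age $a$ has position $P_\tau(a)$ and velocity $-V_\tau(a)$. Property (iii) will ensure that these velocities come, approximately, from one convex function that does not depend on time, with values proportional to $\phi_\tau$.

**Lemma 2** (Trajectories). *Let $N$ be large enough and $R=N^{1/6}$. Let times $\tau$ range over $\{0,\frac1N,\dots,1\}$ and ages $a$ over $\mathcal A=\{\frac1N,\frac2N,\dots,2\}$. There are a Euclidean space $\mathcal H$ of dimension $\mathcal O(N^2)$, a vector $\psi\in\mathcal H$ with $\|\psi\|\le C$, vectors $P_\tau(a),V_\tau(a)\in\mathcal H$ that vanish for $a>\tau$, and numbers $\phi_\tau\ge0$ with the following properties, where $P_\tau(0)=\psi$.*

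*(i) We have $\frac1N\sum_a\|V_\tau(a)\|^2\le CR^2$ and, for $a\le\tau$,*
$$\big\|P_\tau(a)-P_{\tau-1/N}(a-\tfrac1N)+\tfrac1NV_\tau(a)\big\|\le\frac C{NR^2}.$$

*(ii) We have $\phi_0=0$ and $\phi_1\ge c\ln N$.*

*(iii) For some $0<\zeta\le C/R^2$, all $\tau,\tau'$ and all permutations $\pi$ of $\mathcal A$,*
$$\frac1N\sum_a\langle V_\tau(a),P_{\tau'}(\pi(a))-P_\tau(a)\rangle\le\phi_{\tau'}-\phi_\tau+\zeta.$$

*Proof.* See the supplementary material. □

**Theorem 2** (Lower bound for a fixed weight). *There are absolute constants $c,N_0>0$ such that the following holds for all $N\ge N_0$, $n\ge2$ and $k,\lambda>0$. In some dimension $d=\mathcal O(n^2N^4)$, there exist a convex $k$-lipschitz loss, a single domain and a source $\mathbf M_{\mathcal S}$ minimizing $L$ for which the fixed chain satisfies, with probability at least $0.9$,*
$$L(\mathbf M_N)\ge L(\mathbf M_{\mathcal S})+c\,\frac{k^2\ln N}{\lambda n}.$$

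*Proof.* We build a convex function from Lemma 2, turn it into a loss, and show that the chain follows the prescribed trajectories.

*The convex function.* Let $K=5(nN)^2$. We work in $\mathbb R^K\otimes\mathcal H$, with $e_1,\dots,e_K$ the standard basis of $\mathbb R^K$. A *history* $\omega$ of length $t\in\{0,\dots,N\}$ is a sequence of $t$ disjoint subsets of $[K]$ of size $n$. Its time is $\tau=t/N$, and an index $i$ in its $j$-th subset has age $a_i=(t-j+1)/N$. Summing over the indices of $\omega$, set
$$X(\omega)=\sum_ie_i\otimes P_\tau(a_i),\qquad G(\omega)=\frac1N\sum_ie_i\otimes V_\tau(a_i).$$
By (i), $\|G(\omega)\|\le CR\sqrt{n/N}$.

Take two histories $\omega,\omega'$ with times $\tau,\tau'$, and a set of $2nN$ indices containing both. For each history, give its unused indices in this set ages larger than its time, so that every age in $\mathcal A$ occurs exactly $n$ times. This changes neither $X$ nor $G$. The matrix with entries $\frac1n\#\{i:a_i=a,\ a_i'=a'\}$ is doubly stochastic. By Birkhoff's theorem it is a convex combination of permutation matrices, so (iii) gives
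$$\langle G(\omega),X(\omega')-X(\omega)\rangle\le n(\phi_{\tau'}-\phi_\tau+\zeta).\tag{3}$$
Define the convex function
$$\Phi(X)=\max_\omega\big[n(\phi_\tau-\zeta)+\langle G(\omega),X-X(\omega)\rangle\big]_+.$$
By (3), $\Phi(X(\omega))\le n\phi_\tau$ for every history. The empty history gives $\Phi(0)=0=\min\Phi$. Moreover, for all $X$ and $\omega$,
$$\Phi(X)\ge\Phi(X(\omega))+\langle G(\omega),X-X(\omega)\rangle-n\zeta.\tag{4}$$

*The loss.* Let $\bar e=\frac1K\sum_ie_i$ and
$$F_i(X)=\Phi(X)/n-\langle(e_i-\bar e)\otimes\psi,X\rangle.$$
These functions are convex and $C_0$-lipschitz for an absolute constant $C_0$. Identify $\mathbb R^K\otimes\mathcal H$ with $\mathbb R^d$, and let $\mathcal D$ be uniform on $K$ distinct examples $\mathbf z^1,\dots,\mathbf z^K$. Set
$$\mathbf M_{\mathcal S}=\frac{Nk}\lambda\mathbf I,\qquad\rho=\frac k{2C_0\lambda n},\qquad l(\mathbf M,\mathbf z^i,\mathbf z^j)=\frac{k\rho}{2C_0}\big(F_i(X)+F_j(X)\big),$$
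where $X=\operatorname{diag}(\mathbf M-\mathbf M_{\mathcal S})/\rho$. This loss is convex and $k$-lipschitz, and
$$L(\mathbf M)=\frac{k^2}{2C_0^2\lambda n}\cdot\frac{\Phi(X)}n.\tag{5}$$
Hence $\mathbf M_{\mathcal S}$ is optimal.

Each round moves the metric by at most $k/(2\lambda)$, so the PSD constraint is never active and the iterates are diagonal. By the choice of $\rho$, the optimality condition of (1) reads
$$X_t=X_{t-1}+\xi_t-\hat G_t,\qquad\hat G_t\in\partial\Phi(X_t),\qquad\xi_t=\sum_{\mathbf z^i\in T_t}(e_i-\bar e)\otimes\psi.$$

*The chain.* With probability at least $1-(nN)^2/(2K)=0.9$, no example is drawn twice. The first $t$ samples then form a history $\omega_t$. By (i),
$$X(\omega_t)=X(\omega_{t-1})+\xi_t-G(\omega_t)+r_t,\qquad\|r_t\|\le\frac{C\sqrt{nN}}{NR^2}+\frac{n\|\psi\|}{\sqrt K}\le\frac{C\sqrt{nN}}{NR^2}.$$
Let $\Delta_t=X_t-X(\omega_t)$, so that $\Delta_t+\hat G_t-G(\omega_t)=\Delta_{t-1}-r_t$. By (4) and the subgradient inequality at $X_t$, we have $\langle\hat G_t-G(\omega_t),\Delta_t\rangle\ge-n\zeta$. Therefore
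$$\|\Delta_t\|^2\le(\|\Delta_{t-1}\|+\|r_t\|)^2+2n\zeta.$$
By induction, $\|\Delta_t\|\le\sqrt{2n\zeta t}+\sum_{j\le t}\|r_j\|$, and thus $\|\Delta_N\|\le C\sqrt{nN}/R$. The definition of $\Phi$ now gives
$$\Phi(X_N)/n\ge\phi_1-\zeta-\|G(\omega_N)\|\,\|\Delta_N\|/n\ge c\ln N-C.$$
Together with (5), this proves the theorem. □

Since the source is optimal, the lower bound also holds in expectation, with $0.9c$ in place of $c$. It matches Th. 1 in all of $k,\lambda,n$ and $N$. If a nonnegative loss is wanted, one can use $[l+b]_+$ with $b$ large: the chain is unchanged and the source remains optimal.

### 4.3. Refinement with random weights

We start from a deterministic property of (1).

**Lemma 3** (Monotonicity in the steps). *Let $(\mathbf M_t)$ and $(\mathbf M'_t)$ be two chains with the same source and the same samples, and with steps $(u_t)$ and $(u'_t)$. Then*
$$\sum_{t=1}^N(u_t-u_t')\big(L_{T_t}(\mathbf M_t)-L_{T_t}(\mathbf M'_t)\big)\le0.$$

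*Proof.* Let $\boldsymbol\Delta_t=\mathbf M_t-\mathbf M_t'$. Apply (2) to each chain, with $\mathbf U$ the current metric of the other, and add. The $t$-th term is at most
$$2\lambda\langle\boldsymbol\Delta_{t-1}-\boldsymbol\Delta_t,\boldsymbol\Delta_t\rangle\le\lambda(\|\boldsymbol\Delta_{t-1}\|^2-\|\boldsymbol\Delta_t\|^2).$$
These bounds telescope, and $\boldsymbol\Delta_0=0$. □

**Theorem 3** (On average bound for random weights). *On a single domain, for any convex $k$-lipschitz loss, any $N\ge1$ and any $\mathbf U\in\mathcal C$, the randomized chain satisfies*
$$\mathbb E\,L(\mathbf M_N)\le L(\mathbf U)+\frac{L(\mathbf M_{\mathcal S})-L(\mathbf U)+\lambda\|\mathbf U-\mathbf M_{\mathcal S}\|^2}N+\frac{8k^2}{\lambda n},\tag{6}$$
*where the expectation is over the samples and the steps. In particular,*
$$\mathbb E\,L(\mathbf M_N)\le L(\mathbf M_{\mathcal S})+\frac{8k^2}{\lambda n}.$$

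*Proof.* Let $u_J$ be the smallest of $u_1,\dots,u_N$, and set $u'_t=u_t-u_J$. Almost surely $u_J>0$, so Lemma 3 gives
$$\sum_{t=1}^NL_{T_t}(\mathbf M_t)\le\sum_{t=1}^NL_{T_t}(\mathbf M_t').$$
The index $J$ is uniform on $[N]$. Given $J=j$, memorylessness shows that the steps $u_t'$ with $t\ne j$ are again independent standard exponentials, while round $j$ leaves the metric unchanged.

Since the samples are i.i.d., the rounds other than $j$ form a randomized chain of length $N-1$. They contribute $\hat f_1+\dots+\hat f_{N-1}$ to the conditional expectation of the right-hand side. Round $j$ evaluates $\mathbf M'_{j-1}$ on an independent sample, so it contributes $f_{j-1}$. Cancelling the common terms, we get
$$\hat f_N\le\frac1N\sum_{t=0}^{N-1}f_t.\tag{7}$$

It remains to bound this average. Fix $T_t$ and $\mathbf M_{t-1}$. Let $m(u)$ be the optimal value of (1) with step $u$, and let $\mathbf M(u)$ be the minimizer. The function $m$ is concave and continuous, $m(0)=0$, and $L_{T_t}(\mathbf M(u))$ is a supergradient at $u$. Hence $m(u)=\int_0^uL_{T_t}(\mathbf M(v))\,dv$, and Fubini's theorem gives
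$$\int_0^\infty e^{-u}m(u)\,du=\int_0^\infty e^{-u}L_{T_t}(\mathbf M(u))\,du.\tag{8}$$
Combining (8) with (2),
$$\begin{aligned}\hat f_t&=\mathbb E\big[u_tL_{T_t}(\mathbf M_t)+\lambda\|\mathbf M_t-\mathbf M_{t-1}\|^2\big]\\&\le L(\mathbf U)+\lambda\,\mathbb E\big[\|\mathbf U-\mathbf M_{t-1}\|^2-\|\mathbf U-\mathbf M_t\|^2\big].\end{aligned}$$
Summing and using Lemma 1,
$$\sum_{t=1}^{N-1}f_t\le(N-1)(L(\mathbf U)+\epsilon)+\lambda\|\mathbf U-\mathbf M_{\mathcal S}\|^2.$$
We insert this in (7) and use $f_N\le\hat f_N+\epsilon$ to obtain (6). □

Because the second bound does not depend on $N$, the weight can be increased from time to time without restarting the chain.

**Corollary 1** (Schedule without a horizon). *Let $\mathcal C$ have diameter at most $D$. On a single domain, run the randomized chain with $\lambda=\frac kD\sqrt{2^i/n}$ during the rounds $2^i\le t<2^{i+1}$, for $i\ge0$. Then for every $N\ge1$,*
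$$\mathbb E\,L(\mathbf M_N)-\min_{\mathcal C}L\le\frac{30kD}{\sqrt{nN}}+\frac{4kD}N.$$

*Proof.* The case $N=1$ follows from the lipschitz property. Otherwise choose $i$ with $2^{i+1}\le N<2^{i+2}$, and let $b=kD/\sqrt{n2^i}$. Apply Th. 3 to each block of rounds, conditionally on its initial metric. By (6), the expected excess risk at the end of block $i$ is at most $9b+kD/2^i$. By the second bound of Th. 3, the following rounds up to $N$ add at most $8b/\sqrt2$. We conclude with $2^i>N/4$. □

For fixed $n$, the last metric therefore has rate $\mathcal O(1/\sqrt N)$ at all times. This is the guarantee that Kornowski & Shamir (2026) rule out for explicit steps with deterministic schedules.

### 4.4. Changing domains

The proof of (7) deletes one sample and shifts the others, which uses the equality of their laws. Equality of their risks is not enough, even for a loss based on distances.

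**Theorem 4** (Lower bound on equivalent domains). *Let $l(\mathbf M,\mathbf z,\mathbf z')=yy'(\mathbf x-\mathbf x')^T\mathbf M(\mathbf x-\mathbf x')$, with labels $\pm1$. Let $N\ge4$, $n\ge2$, $k,\lambda>0$ and $d=\lfloor\log_4N\rfloor$. There are equivalent domains with $\|\mathbf x-\mathbf x'\|^2\le k$, for which $\mathbf M_{\mathcal S}=\mathbf 0$ is optimal, such that both the fixed and the randomized chain satisfy*
$$\mathbb E\,L(\mathbf M_N)\ge L(\mathbf M_{\mathcal S})+\frac{k^2\lfloor\log_4N\rfloor}{6400\,\lambda n}.$$

*Proof.* By rescaling the points we may take $k=4$. Let $W_j$ be the set of the last $4^j$ rounds, and let $p_i=2^{-i}/(15\sqrt n)$. For $j\in[d]$, in the rounds of $W_j\setminus W_{j-1}$, an example is:

- $(e_j,\pm1)$ with probability $1/4$, in which case we call it *noisy*;
- $(\pm e_i,1)$ with probability $p_i$, for each $i\in[d]$;
- $(0,1)$ otherwise.

All signs are uniform. The remaining rounds use the distribution with $j=1$.

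Write $L_{T_t}(\mathbf M)=\langle\mathbf H_t,\mathbf M\rangle$. Since $\mathbb E[y\mathbf x]=0$, we have
$$\mathbb E\mathbf H_t=2\,\mathbb E[y]\,\mathbb E[y\mathbf x\mathbf x^T]=\tfrac32\operatorname{diag}(p)$$
in every round. So the domains are equivalent and $\mathbf 0$ is optimal.

The matrix $\mathbf M_t$ is the PSD projection of $\mathbf M_{t-1}-u_t\mathbf H_t/(2\lambda)$, and this projection does not decrease diagonal entries. Let $Y_j=\sum_{t\in W_j}(\mathbf H_t)_{jj}$. Jensen's inequality in the steps gives
$$\mathbb E(\mathbf M_N)_{jj}\ge\frac{\mathbb E[-Y_j]_+}{2\lambda}=\frac{\mathbb E|Y_j|-\mathbb EY_j}{4\lambda},\qquad\mathbb EY_j=\frac{2^j}{10\sqrt n}.$$

Consider the $3n4^{j-1}$ examples of $W_j\setminus W_{j-1}$. Condition on which of them are noisy and on their labels. The conditional mean of $Y_j$ is $\sum_bc_by_b$ plus a term that does not depend on these labels. Here $c_b=0$ if example $b$ is not noisy. If it is noisy and its round has $m$ examples that are not, then $c_b\ge2m/(n(n-1))$, because each of these has $\mathbb E(1-x_j)^2\ge1$. Thus $\mathbb Ec_b\ge3/(8n)$.

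We now use Jensen's inequality, the symmetry of the labels, and Khintchine's inequality $\mathbb E|\sum_bc_by_b|\ge\|(c_b)\|/\sqrt2$ for independent uniform signs (Szarek, 1976). They give
$$\mathbb E|Y_j|\ge\frac{\|(\mathbb Ec_b)\|}{\sqrt2}\ge\frac{2^j}{5\sqrt n}.$$
Each coordinate $j$ therefore contributes $\frac32p_j\,\mathbb E(\mathbf M_N)_{jj}\ge1/(400\lambda n)$ to the expected risk. Summing over $j$ proves the theorem. □

For the fixed chain, this example also applies to the hinge loss of Perrot & Habrard. Take margin $0$ for similar pairs and $Nk^2/\lambda$ for dissimilar pairs. On PSD matrices of norm at most $Nk/\lambda$, a set the chain never leaves, the two losses differ by a term independent of $\mathbf M$.

## 5. Conclusion

For convex lipschitz losses on a single domain, repeating metric hypothesis transfer with a fixed weight multiplies the worst-case harm by a factor of order $\ln N$. With exponentially distributed steps, the bound for one transfer holds in expectation along the whole chain. On domains that only share their risk, both chains can lose the logarithm.

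The loss of Th. 2 is built for a given horizon and is not a function of pairwise distances. We do not know whether the hinge loss can lose a logarithm on a single domain with a fixed weight. A high probability version of Th. 3 is also left open.

---

# Supplementary Material

## A. Overview

We prove Lemma 2. The trajectories have four components. The fourth accumulates a constant amount of risk at each time scale, which produces the logarithm. On its own it violates (iii) at second order, and the third component compensates for this violation. The first component lets us match young blocks by age. The second counts the examples and absorbs errors of order $|\tau-\tau'|$.

Section B gives the calculation behind the third component. Section C defines the trajectories and proves (i) and (ii). Section D proves (iii).

## B. A polynomial profile

Let $\kappa\in(0,\frac1{10})$ be the smaller root of $\kappa^2-\kappa+\frac1{13}=0$, and let $w(y)=\kappa y+y^7$. For $r>0$, with $\bar r=\max(1,r)$, define
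$$S(r)=\int_{\bar r}^\infty w(r/v)\Big[(1-\bar r/v)\,w'(1/v)-\tfrac12w(1/v)\Big]\frac{dv}v.$$

**Lemma 4.** *There is $c_0>0$ such that $S(r)\le S(1)-c_0\,(1-\min(r,1/r))^2$ for all $r>0$.*

*Proof.* Let $\alpha=\kappa^2/4+\kappa/16$. For $r\le1$, the substitution $y=1/v$ gives
$$S(r)=\alpha r+\Big(\frac1{364}-\frac{5\kappa}{112}\Big)r^7=\alpha\Big(r-\frac{r^7}7\Big),$$
where the second equality uses the equation for $\kappa$. On $[0,1]$ this polynomial has a unique maximum, at $1$, where its second derivative is negative.

For $r\ge1$, the substitution $y=r/v$ gives $S(r)=Q(1/r)$, with
$$Q(q)=\frac{\kappa^2}2+\frac\kappa{56}-\alpha q+b_6q^6-b_7q^7,\qquad b_6=\frac\kappa8+\frac1{26},\quad b_7=\frac\kappa{16}+\frac1{28}.$$
We have $Q'(1)=-\frac14(\kappa^2-\kappa+\frac1{13})=0$ and $Q(1)-Q(0)=\frac1{364}-\frac{\kappa^2}4>0$. The second derivative $Q''(q)=6q^4(5b_6-7b_7q)$ changes sign at $q_*=5b_6/(7b_7)$, and $q_*<1$ because $\kappa<4/13$. So $Q$ is convex on $[0,q_*]$ and strictly increasing on $[q_*,1]$. Its unique maximum on $[0,1]$ is therefore at $1$, and $Q''(1)<0$.

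In both cases Taylor's formula at $1$ and compactness of $[0,1]$ give the quadratic bound. □

## C. The trajectories

Let $h=R^{-2}$. To a time $\tau\in[0,1]$ we associate $s=1-\tau+1/R$, so that $s\ge1/R\ge h$. Define
$$\theta(a)=1-[1-a/h]_+^2,\qquad\chi(x)=\min(1,R^3[x]_+),\qquad g(y)=y[1-y]_+.$$
Let $B=c_0^{-1/2}$, and let $A$ be a large absolute constant, chosen in Section D.

We work in $\mathbb R\oplus\mathbb R\oplus\mathcal L\oplus\mathcal L$, where $\mathcal L=L^2((0,\frac12],dv/v)$. For real $0\le a\le\tau$, the four components of $P_\tau(a)$ and $V_\tau(a)$ are
$$\begin{aligned}
P^{(1)}&=Ae^{-a/h},&V^{(1)}&=P^{(1)}/h,\\
P^{(2)}&=Ae^{-a},&V^{(2)}&=P^{(2)},\\
P^{(3)}&=B\,\theta(a)\,w(\tfrac sv)\,\chi(v-s-a),\quad&V^{(3)}&=B\big[\tfrac{\theta(a)}vw'(\tfrac sv)-\theta'(a)w(\tfrac sv)\big]\chi(v-s-a),\\
P^{(4)}&=\theta(a)\,e^{-a/v}g(\tfrac{s+a}v),&V^{(4)}&=\tfrac1vP^{(4)}-\theta'(a)\,e^{-a/v}g(\tfrac{s+a}v).
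\end{aligned}$$
For $a>\tau$ both vectors are zero. We have $P_\tau(0)=\psi=(A,A,0,0)$. The space $\mathcal H$ is the span of $\psi$ and of the $\mathcal O(N^2)$ vectors at grid points. Finally, set
$$\phi_\tau=\frac1{2N}\sum_{a\in\mathcal A}\Big[\frac{P^{(1)}_\tau(a)^2}h+P^{(2)}_\tau(a)^2+\int_0^{1/2}P^{(4)}_\tau(a)^2\,\frac{dv}{v^2}\Big].$$

The formulas for components 3 and 4 vanish unless $s+a<v\le\frac12$. They are therefore valid for all $a\ge0$, and they vanish identically when $\tau\le\frac12$. Along a *diagonal*, where $\tau$ and $a$ increase at unit speed, $s+a$ is constant and the derivative of $P$ is $-V$.

We use the following regularity property.

**(R)** *For $i\in\{3,4\}$, the vectors $P^{(i)}$ and $hV^{(i)}$ have norm at most $C$. They are $(C/h)$-lipschitz both in $a$ and along diagonals. The constant does not depend on $A$.*

To check it, differentiate the formulas and use three facts.

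- We have $0\le\theta\le1$, $0\le\theta'\le2/h$ and $|\theta''|\le2/h^2$. The function $g$ is $1$-lipschitz, and $w',w''$ are bounded on $[0,1]$.
- On the support, $w(s/v)\le2s/v$ and $h/v\le s/v\le1$. Also $\int_s^\infty(s/v)^2\frac{dv}v=\frac12$, and $\int_0^\infty g(\sigma/v)^2\frac{dv}v=\frac1{12}$ for every $\sigma>0$.
- We have $\int\chi'(v-s-a)^2\frac{dv}v\le R^3/s\le h^{-2}$.

**Proof of (i).** By (R) and the formulas for the first two components, $V$ is $(C/h^2)$-lipschitz along diagonals. The error over a step $1/N$ is thus at most $CR^4/N^2=C/(NR^2)$.

For the sum of squares, component 1 contributes at most $A^2/(2h)$ and component 2 at most $A^2$. Components 3 and 4 have norm at most $C/h$ at the ages $a\le h$, of which there are at most $Nh$. At the other ages $\theta'=0$, and their norm is at most $C/s\le CR$. The total is at most $CR^2$. □

**Proof of (ii).** Clearly $\phi_0=0$. Let $\tau=1$, so that $s=1/R$, and let $v\in[4/R,1/2]$. At least $Nv/8$ ages lie in $[v/4,v/2]$. At these ages $\theta=1$, $e^{-a/v}\ge e^{-1/2}$ and $g((s+a)/v)\ge3/16$. Hence $\phi_1\ge c\int_{4/R}^{1/2}dv/v$, which is at least $c\ln N$ for large $N$. □

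## D. The permutation inequality

Fix $\tau,\tau'$, with associated values $s,s'$, and let $\delta=|s-s'|/\max(s,s')$. Write $P=P_\tau$, $V=V_\tau$ and $\tilde P=P_{\tau'}$. In this section the constants $C$ do not depend on $A$.

**Step 1: young ages are matched to themselves.** Let $a$ be the smallest age moved by $\pi$, and suppose $a\le h$. Then $b=\pi^{-1}(a)$ and $b'=\pi(a)$ both exceed $a$. Redefining $\pi(a)=a$ and $\pi(b)=b'$ changes $\sum\langle V,\tilde P\circ\pi\rangle$ by
$$\langle V(a)-V(b),\tilde P(a)-\tilde P(b')\rangle.\tag{9}$$
Components 1 and 2 are nonincreasing in the age, so their contributions to (9) are nonnegative. If $\min(\tau,\tau')\le\frac12$, the other components contribute zero. Otherwise, let
$$\nu=\frac1h\min\Big(1,\frac{b-a}h\Big)\min\Big(1,\frac{b'-a}h\Big).$$
Component 1 contributes at least $A^2\nu/25$, because $e^{-1}(1-e^{-x})\ge\frac15\min(1,x)$ for $x\ge0$. By (R) and the Cauchy–Schwarz inequality, components 3 and 4 contribute at least $-C\nu$.

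For $A$ large, (9) is therefore nonnegative. Repeating this exchange, we may assume that $\pi$ fixes every age $a\le h$. We now bound the left-hand side of (iii) in three parts.

**Step 2: the quadratic terms.** Consider $V^{(1)}$, $V^{(2)}$ and the term $P^{(4)}/v$ of $V^{(4)}$. Apply to each the identity
$$p(\tilde p-p)=\tfrac12(\tilde p^2-p^2)-\tfrac12(\tilde p-p)^2.$$
The differences of squares sum to $\phi_{\tau'}-\phi_\tau$, whatever $\pi$ is. In component 2, at least $N|\tau-\tau'|$ terms pair a zero with a number that is at least $A/e$. These three terms of $V$ thus contribute at most
$$\phi_{\tau'}-\phi_\tau-\frac{A^2}{2e^2}|\tau-\tau'|.\tag{10}$$

**Step 3: the rest of component 4.** This term is supported on the ages $a\le h$, which $\pi$ fixes. It contributes $\frac1N\sum_{a\le h}\theta(a)\theta'(a)Z(a)$, where
$$Z(a)=\int_0^{1/2}e^{-2a/v}g(\sigma/v)\big(g(\sigma/v)-g(\sigma'/v)\big)\frac{dv}v,\qquad\sigma=s+a,\quad\sigma'=s'+a.$$
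Let $q=\min(\sigma,\sigma')/\max(\sigma,\sigma')$, so that $1-q\le\delta$. Direct integration gives
$$\int_0^\infty g(\sigma/v)g(\sigma'/v)\frac{dv}v=\frac{1-(1-q)^2}{12}.\tag{11}$$

Extending the integral in $Z(a)$ to $(0,\infty)$ changes it by at most $2|s-s'|$, since $g$ is $1$-lipschitz and bounded by $1$. On the support we have $v\ge s$, so $1-e^{-2a/v}\le2h/s\le2/R$. By (11) and the Cauchy–Schwarz inequality, removing the exponential then costs at most $C\delta/R$. What remains equals $(1-q)^2/12$.

As $\frac1N\sum_{a\le h}\theta\theta'\le2$, the contribution is at most
$$\delta^2/6+C\delta/R+C|\tau-\tau'|.\tag{12}$$

**Step 4: component 3.** For each $v$, both $V^{(3)}(a)$ and $\tilde P^{(3)}(a)$ are nonincreasing on the ages $a>h$. By the rearrangement inequality, replacing $\pi$ by the identity on these ages does not decrease the sum. The contribution is thus at most $\Gamma(s')-\Gamma(s)$, where, with $s$ held fixed,
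$$\Gamma(s')=\frac1N\sum_a\langle V^{(3)}_\tau(a),P^{(3)}_{\tau'}(a)\rangle.$$
We reduce $\Gamma$ to the function $S$ by four approximations.

First, by (R) the summand is $(C/h^2)$-lipschitz in $a$. Replacing the sum by an integral costs at most $CR^4/N=C/R^2$.

Second, let $\bar s=\max(s,s')$. The product of the two factors $\chi$ equals the indicator of $v>\bar s+a$, except when $0<v-\bar s-a<R^{-3}$. Replacing it by this indicator costs at most
$$CR^{-3}\int_0^\infty\Big(\frac1{(s+a)^2}+\frac{\theta'(a)}s\Big)da\le\frac C{R^2}.$$
We can now integrate in $a$. With $m=[v-\bar s]_+$, we get $\big|\Gamma(s')-B^2\int_0^{1/2}I_v(s')\frac{dv}v\big|\le C/R^2$, where
$$I_v(s')=w(s'/v)\Big[\frac{w'(s/v)}v\int_0^m\theta^2-\frac12w(s/v)\,\theta(m)^2\Big].$$

Third, $I_v$ is continuous in $s'$ and vanishes when $m=0$. When $m>0$, its derivative in $s'$ is at most $C/v+C\theta'(m)$ in absolute value, almost everywhere. Hence $\int_{1/2}^\infty I_v(s')\frac{dv}v$ is $C$-lipschitz in $s'$. Extending the range of $v$ to $(0,\infty)$ therefore changes the difference between the values at $s'$ and at $s$ by at most $C|\tau-\tau'|$.

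Fourth, replacing $\theta$ by $1$ on $v>\bar s$ gives
$$\int_0^\infty I_v(s')\frac{dv}v=S(s'/s)+\mathcal E(s'),$$
where, with $v=\bar s+m$,
$$\mathcal E(s')=\int_0^\infty\frac{w(s'/v)}v\Big[\frac12w(s/v)\big(1-\theta(m)^2\big)-\frac{w'(s/v)}v\int_0^m(1-\theta^2)\Big]dm.$$
The function $1-\theta^2$ takes values in $[0,1]$ and is supported on $[0,h]$. So $|\mathcal E|\le Ch/s$. For fixed $m$, the variable $v$ is $1$-lipschitz in $s'$, and the ratios $s/v$ and $s'/v$ lie in $[0,1]$ with derivatives at most $1/v$ in absolute value. So $\mathcal E$ is $(Ch/s^2)$-lipschitz. It follows that
$$|\mathcal E(s')-\mathcal E(s)|\le\frac{Ch}s\min\Big(1,\frac{|s-s'|}s\Big)\le\frac{C\delta}R.$$

By Lemma 4 and the choice of $B$, we have $B^2(S(s'/s)-S(1))\le-\delta^2$. Component 3 thus contributes at most
$$-\delta^2+C\delta/R+C|\tau-\tau'|+C/R^2.\tag{13}$$

**Step 5: summing the bounds.** Adding (10), (12) and (13), the left-hand side of (iii) is at most
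$$\phi_{\tau'}-\phi_\tau+\Big(C-\frac{A^2}{2e^2}\Big)|\tau-\tau'|-\frac56\delta^2+\frac{C\delta}R+\frac C{R^2}.$$
Choose $A$ large enough for Step 1 and for the coefficient of $|\tau-\tau'|$ to be nonpositive. The maximum of $-\frac56\delta^2+C\delta/R$ over $\delta$ is $\mathcal O(1/R^2)$. This proves (iii), and with it Lemma 2. □
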